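# Optimal Long-Term Memory for Tracking Density Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction with $d\times d$ density matrices against a comparator that changes over time. Existing regret bounds charge $\log d$ for every switch of the comparator. For experts, it is classical that this price need only be paid once per distinct expert. We settle the matrix version of this problem in a stronger form: the price is paid once per *dimension* that the comparators span, even if no comparator recurs. If $S$ successive comparators lie in an unknown subspace of dimension $2\le m\le S$, the minimax regret over $T$ rounds is $\Theta\big(\min\{T,\sqrt{T(m\log d+S\log m)}\}\big)$, the same as for diagonal matrices. One deterministic polynomial-time algorithm attains this rate without knowing $m$ or $S$. It also handles gradual drift, and it can replace $\log m$ by one plus the Holevo information of the comparators. The algorithm runs mirror descent over a chain of nested matrix caches, each of which supplies a learned floor for the one below. As an application, we obtain horizon-free mistake bounds for learning a changing quantum state.

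## 1 Introduction

Our setting is the matrix generalization of prediction with expert advice (Tsuda et al., 2005; Warmuth and Kuzmin, 2008). For $d\ge2$, let $\Omega_d$ be the set of $d\times d$ density matrices, that is, positive semidefinite matrices of unit trace, either real or complex. In round $t=1,\dots,T$, the learner picks $W_t\in\Omega_d$. It then sees a Hermitian matrix $Z_t$ with operator norm $\|Z_t\|\le1$ and pays $\operatorname{Tr}(W_tZ_t)$. Diagonal matrices give the expert problem, and $d=2^n$ gives online learning of $n$-qubit states (Aaronson et al., 2018).

The *dynamic regret* against $U_1,\dots,U_T\in\Omega_d$ is
$$\mathrm{DR}=\sum_{t=1}^T\operatorname{Tr}\big((W_t-U_t)Z_t\big).$$
We say that the comparator has $S$ *pieces* $\rho_1,\dots,\rho_S$ if the rounds split into $S$ intervals and $U_t=\rho_s$ on the $s$-th interval. With $\|\cdot\|_1$ denoting the trace norm, its path length and second-order loss are
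$$P=\sum_{t=2}^T\|U_t-U_{t-1}\|_1,\qquad M_2=\sum_{t=1}^T\operatorname{Tr}(U_tZ_t^2)\le T.$$

The known guarantees include $O\big(\sqrt{M_2S\log(dT/S)}+S\log(dT/S)\big)$ (Lu and Zhang, 2019) and $O\big(\sqrt{T(1+P)\log(dT)}\big)$ (Chen et al., 2022). They charge $\log d$ per switch, as if the learner had to start afresh each time. For quantum states, this charge is the number of qubits.

For experts, Freund asked whether an efficient learner can avoid the repeated charge when the comparator moves within a small pool. Bousquet and Warmuth (2002) showed that it can, and the property became known as *long-term memory*. Warmuth and Kuzmin (2008) carried their update over to matrices and illustrated it experimentally. To our knowledge, no regret bound over $\Omega_d$ has shown a benefit from memory. Whether matrices are harder than vectors here is a case of the "free matrix lunch" question of Warmuth (2007).

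The matrix problem has a feature that the expert problem lacks. Two coordinates contain only two experts, but a plane contains a continuum of rank-one comparators. Counting distinct comparators therefore misses most of the structure. Nor does it help to treat a net of unit vectors as experts, since this turns $\log d$ into $d$. We measure the size of the pool by its *width*
$$m=\min\{\operatorname{Tr}E:\ E\succeq U_t\text{ for all }t\}.\tag{1}$$
Taking $E$ to be a projector shows that $m$ is at most the dimension of the joint range of the comparators. Taking $E$ to be a sum shows that $m$ is at most the number of distinct comparators. Also $m\le1+P/2$, by taking $E=U_1+\sum_{t\ge2}(U_t-U_{t-1})_+$, where $A_+$ is the positive part of $A$.

We give one algorithm, which knows only $d$ and $T$, and satisfies the following bounds simultaneously.

- **Drift.** $\mathrm{DR}=O\big(\sqrt{T(m\log d+P\log(2m))}\big)$.
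- **Frequency.** $\mathrm{DR}=O\big(\sqrt{T(m\log d+S(1+\chi))}\big)$, where $\chi\le\log m$ is the Holevo information of the pieces.
- **Recency.** For rank-one pieces, $\mathrm{DR}=O\big(\sqrt{T\sum_s\log(2w_s)}\big)$. Here $w_s$ is the dimension of the smallest span of most recent pieces that contains piece $s$, and $w_s=d$ if there is none.

A lower bound with diagonal losses shows that the resulting rate in terms of $T,d,m,S$ is optimal up to a universal constant. For example, suppose an $n$-qubit state takes $S\ge n$ different values inside an unknown plane. The earlier worst-case bounds are at least of order $\sqrt{TSn}$, and ours is $O(\sqrt{TS})$.

The method is as follows. A standard tracker enforces a floor $W_t\succeq\alpha I/d$. This confines the spectrum of $\log W_t$ to an interval of length $\log(d/\alpha)$, and that length is the price of a switch. We maintain a short ladder of matrices whose floors are learned, and we keep the sum of these matrices fixed. Moving the comparator then costs only a *difference* of logarithms of nearby matrices in the ladder. Operator monotonicity bounds this difference without any commutativity.

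## 2 Related Work

The closest results fall into two groups.

### 2.1 Long-Term Memory for Experts

Tracking goes back to the fixed-share and projection updates of Herbster and Warmuth (1998, 2001). For a pool of $m$ out of $d$ experts, mixing past posteriors (Bousquet and Warmuth, 2002) and awake and asleep weights (Koolen et al., 2012) give regret $O\big(\sqrt{T(m\log d+S\log(mT/S))}\big)$. Cesa-Bianchi et al. (2012) allow drifting distributions and use the diagonal case of (1). Zheng et al. (2019) give a black-box reduction, and Robinson and Herbster (2021) project onto a simplex with learned lower bounds. Our worst-case rate removes the factor $\log(T/S)$ from these bounds. For kernel classes, Herbster et al. (2020) obtain long-term memory at a per-switch cost linear in the pool size.

We borrow three devices from outside this literature. Shifted and multiscale entropies with bounded gradients are used against moving comparators in competitive analysis (Buchbinder et al., 2012; Bubeck et al., 2018). Recency bounds come from move-to-front coding (Bentley et al., 1986). Doubly exponential capacities appear in the working-set structure of Iacono (2001).

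### 2.2 Tracking Matrices

György and Szepesvári (2016) prove shifting bounds for matrix mirror descent. Lu and Zhang (2019) write the Prod update of Cesa-Bianchi et al. (2007) as a mirror step over matrices with an eigenvalue floor. Our Lemma 2 is the one-step inequality from the proof of their Theorem 5, stated for a general convex set. Chen et al. (2022) give dynamic regret and mistake bounds for changing quantum states. Other work improves *static* regret using the entropy of the comparator (Gong et al., 2025) or the structure of the measurements (Bansal and Liu, 2026). None of these bounds lowers the price of a switch when comparators share a subspace.

## 3 Algorithms

We begin with a closed-form update that has long-term memory but loses a factor $\log T$. We then present the optimal algorithm, remove its tuning, and give the lower bound. Logarithms are natural unless marked, and $\mathcal D(A\|B)=\operatorname{Tr}\big(A(\log A-\log B)\big)$.

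### 3.1 Mixing with the Past Average

Start from $W_1=\widetilde W_0=I/d$ and combine a Prod step with past-average mixing:
$$\widetilde W_t=\frac{\exp(\log W_t+\log(I-\eta Z_t))}{\operatorname{Tr}\exp(\log W_t+\log(I-\eta Z_t))},\qquad W_{t+1}=(1-\alpha)\widetilde W_t+\frac\alpha t\sum_{q=0}^{t-1}\widetilde W_q.\tag{2}$$

**Theorem 1.** *For $\eta\in(0,1/2]$ and $\alpha=1/(T+1)$, update (2) satisfies*
$$\mathrm{DR}\le\eta M_2+\frac{m\log d+(m+P)\log(T+1)+1}{\eta}.$$

The proof is a matrix form of the argument of Cesa-Bianchi et al. (2012). This bound replaces the price $\log d$ of a switch by $\log T$, so it gives no gain once $T\ge d$. Reaching $\log m$ takes a different algorithm.

### 3.2 Proposed Algorithm

Let $\kappa_j=2^{2^j}$, and let $J$ be the least integer $j\ge3$ with $\kappa_j\ge8d$. Then $2^J\le2\log_2(8d)$. A *cache chain* is a tuple $X=(X[0],\dots,X[J])$ of $d\times d$ matrices with
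$$0\preceq X[0]\preceq\dots\preceq X[J],\qquad\operatorname{Tr}X[0]=1,\qquad\operatorname{Tr}X[j]\le\kappa_j.$$
Cache chains form a compact convex set $\mathcal K$. We measure their movement by the norm
$$\|X\|_{\mathrm c}=\sum_{j=0}^J2^j\,\|X[j]\|_1.$$
Thus a unit change in a cache costs the binary logarithm of its capacity. The *cache cost* of a comparator is the cheapest way to serve it in hindsight, starting from $V_0=0$:
$$\mathcal C=\min\Big\{\sum_{t=1}^T\|V_t-V_{t-1}\|_{\mathrm c}:\ V_t\in\mathcal K,\ V_t[0]=U_t\text{ for }t=1,\dots,T\Big\}.\tag{3}$$
Note that $\mathcal C\ge1$. This one quantity accounts for all three bounds in the introduction.

**Proposition 1.** *The cache cost satisfies the following bounds, with universal constants.*

*(a) $\mathcal C=O\big(m\log d+P\log(2m)\big)$.*

*(b) For pieces $\rho_1,\dots,\rho_S$, let $\bar\rho=\frac1S\sum_s\rho_s$ and $\chi=\frac1S\sum_s\mathcal D(\rho_s\|\bar\rho)$. Then $\mathcal C=O\big(m\log d+S(1+\chi)\big)$.*

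*(c) For pieces $\rho_s=u_su_s^*$, let $w_s$ be the dimension of the smallest space of the form $\operatorname{span}(u_{s-1},\dots,u_{s-i})$ that contains $u_s$, and let $w_s=d$ if there is none. Then $\mathcal C=O\big(\sum_s\log(2w_s)\big)$.*

**Remark 1.** The Holevo information $\chi$ is at most $\log m$. Indeed, $\bar\rho$ minimizes $\sum_s\mathcal D(\rho_s\|\cdot)$ over $\Omega_d$, and $\mathcal D(\rho_s\|E/m)\le\log m$ when $E$ attains (1). It is also at most the entropy of $\bar\rho$, so it can stay bounded as $m$ grows.

The width also tolerates leakage out of a subspace. If $\Pi$ is a projector of rank $r$, then $\rho_s\preceq2\Pi+2(I-\Pi)\rho_s(I-\Pi)$. Hence $m\le2r+2\sum_s\operatorname{Tr}\big((I-\Pi)\rho_s\big)$.

Our learner keeps its own cache chain and predicts with the bottom level. To define its update, set $X[-1]=0$ and $X[J+1]=\kappa_JI$, and form the *layers*
$$\Lambda[k]=X[k]-X[k-1],\qquad k=0,\dots,J+1.$$
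The layers are positive semidefinite, sum to $\kappa_JI$, and satisfy $\operatorname{Tr}\Lambda[k]\le\kappa_k$. For $k=J+1$, the last fact follows from $d\kappa_J\le\kappa_J^2=\kappa_{J+1}$.

Each layer lends a small share of itself to every other layer. Fix $\gamma\in(0,1]$ and put $\delta_k=\kappa_k^{-2}$. Define a matrix $Q$, indexed by $0,\dots,J+1$, by
$$Q_{0k}=\gamma\delta_k\ \ (k\ge1),\qquad Q_{ik}=\delta_{\max\{i,k\}}\ \ (i\ge1,\ k\ne i),\qquad Q_{kk}=1-\sum_{i\ne k}Q_{ik}.$$
The off-diagonal entries of any column sum to at most $\sum_{i\ge1}\delta_i\le\sum_{i\ge1}16^{-i}=1/15$. So $Q$ is positive, column-stochastic and strictly diagonally dominant by columns. In particular, there is a unique vector $c$ with
$$\sum_ic_iQ_{ik}=\mathbf 1\{k=0\}\quad\text{for all }k.\tag{4}$$

We lift chains and losses to block-diagonal matrices:
$$Y(X)=\bigoplus_{i=0}^{J+1}Y[i],\qquad Y[i]=\sum_kQ_{ik}\Lambda[k],\qquad\widehat Z=\bigoplus_{i=0}^{J+1}c_iZ.$$
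The map $Y$ is affine, and every $Y(X)$ with $X\in\mathcal K$ is positive definite with trace $d\kappa_J$. By (4),
$$\operatorname{Tr}\big(Y(X)\widehat Z\big)=\operatorname{Tr}\big(X[0]Z\big).\tag{5}$$
Identity (5) says that the sharing introduces no bias. The shares therefore need not shrink with $T$, which is what removes the factor $\log T$.

> **Algorithm 1: Prod on Nested Caches (PNC)**
>
> **Input:** $\eta\in(0,1/4]$ and $\gamma\in(0,1]$.
>
> Set $X_1=(I/d,\dots,I/d)$. For $t=1,2,\dots$:
>
> 1. Predict $W_t=X_t[0]$ and observe $Z_t$.
> 2. Set $X_{t+1}=\arg\min_{X\in\mathcal K}\ -\operatorname{Tr}\big(Y(X)\log(I-\eta\widehat Z_t)\big)+\mathcal D\big(Y(X)\,\|\,Y(X_t)\big)$.

**Theorem 2.** *For every loss sequence and every comparator sequence, PNC satisfies*
$$\mathrm{DR}\le2\eta(M_2+\gamma T)+\frac{20\,\mathcal C+(P+4)\log(1/\gamma)}{\eta}.$$
*In particular, $\gamma=1$ gives $\mathrm{DR}\le4\eta T+20\,\mathcal C/\eta$.*

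**Remark 2.** For a comparator with $S$ pieces, take $\gamma=S/T$ and write $\mathcal C'=\mathcal C+S\log(eT/S)$. A tuned $\eta$ gives $\mathrm{DR}=O(\sqrt{M_2\mathcal C'}+\mathcal C')$. Proposition 1(a) implies $\mathcal C=O(S\log d)$, so up to constants this is never worse than the second-order bound of Lu and Zhang (2019).

**Remark 3.** Step 2 is a convex program in $O(Jd^2)$ variables with linear matrix inequality constraints. The proof uses only its first-order optimality condition, and violating that condition by $1/T$ per round adds $1/\eta$ to the regret. The eigenvalues of $Y(X)$ lie between $\gamma/\mathrm{poly}(d)$ and $\mathrm{poly}(d)$, so the objective is $\mathrm{poly}(d)/\gamma$-smooth. The ellipsoid method thus reaches the required accuracy in time $\mathrm{poly}(d,\log(T/\gamma))$.

### 3.3 Parameter Tuning

With $\gamma=1$, the only parameter left is $\eta$. The algorithm PNC+ runs copies of PNC with $\gamma=1$ and
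$$\eta_k=\min\{2^k/\sqrt T,\ 1/4\},\qquad k=0,\dots,\lceil\log_2T\rceil.$$
It averages their predictions using exponential weights, with learning rate $1/\sqrt T$ and prior $\pi_k\propto2^{-k}$.

**Theorem 3.** *PNC+ satisfies $\mathrm{DR}\le30\sqrt{T\mathcal C}$ for all comparator sequences simultaneously.*

Together with Proposition 1, this proves the three bounds in the introduction. Since PNC+ is deterministic, they also hold against adaptive adversaries.

### 3.4 Lower Bound

**Theorem 4.** *Let $m$ and $S$ be integers with $2\le m\le\min\{d,S\}$. For every learner, there are diagonal losses and a comparator with at most $S$ pieces, taking values among at most $m$ rank-one coordinate projectors, such that*
$$\mathbb E[\mathrm{DR}]\ge\tfrac14\min\Big\{T,\ \sqrt{T(m\log_2d+S\log_2m)}\Big\}.$$

Combine this with Theorem 3, Proposition 1(a), and the trivial bounds $P\le2S$ and $\mathrm{DR}\le2T$. The minimax regret against $S$ pieces is then
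$$\Theta\Big(\min\Big\{T,\ \sqrt{T(m\log d+S\log m)}\Big\}\Big)$$
for each of three nested classes: pools of $m$ experts, matrices supported on a common $m$-dimensional subspace, and sequences of width at most $m$.

## 4 Extension to Online Learning of Quantum States

Let $d=2^n$, and let $U_t$ be an unknown $n$-qubit state that may change between rounds. In round $t$, the learner receives a measurement $0\preceq A_t\preceq I$ and predicts its acceptance probability by $\operatorname{Tr}(A_tW_t)$. If the loss is a convex $1$-Lipschitz function $f_t$ of this prediction, Theorem 3 applies with $Z_t=f_t'(\operatorname{Tr}(A_tW_t))A_t$.

In the mistake-bound model of Aaronson et al. (2018), the learner instead receives a number $b_t$ with $|b_t-\operatorname{Tr}(A_tU_t)|\le\varepsilon/3$. It makes a mistake if $|\operatorname{Tr}(A_t(W_t-U_t))|>\varepsilon$. We follow their conservative reduction. Run PNC with $\gamma=1$ and $\eta=\varepsilon/24$, and update only when $|\operatorname{Tr}(A_tW_t)-b_t|>2\varepsilon/3$, using
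$$Z_t=\operatorname{sign}\big(\operatorname{Tr}(A_tW_t)-b_t\big)A_t.$$

**Theorem 5.** *Let $\varepsilon\in(0,1/2)$. Over any number of rounds, this learner makes $O(\mathcal C/\varepsilon^2)$ mistakes. For a state with $S$ pieces and width $m$, this is*
$$O\Big(\frac{mn+S(1+\chi)}{\varepsilon^2}\Big)\le O\Big(\frac{mn+S\log(2m)}{\varepsilon^2}\Big).$$
*For integers $2\le m\le\min\{2^n,S\}$, every deterministic learner makes $\Omega(mn+S\log m)$ mistakes on some sequence with at most $S$ pieces and width at most $m$.*

**Remark 4.** The learner needs only $n$ and $\varepsilon$. If the state stays in an unknown code space of $k\ge1$ logical qubits, then after a one-time cost of $O(2^kn/\varepsilon^2)$ mistakes, each change costs $O(k/\varepsilon^2)$, whatever the number of physical qubits.

## 5 Conclusion and Future Work

We have determined, up to constants, the minimax regret of tracking density matrices in an unknown subspace. It equals the rate for a pool of experts, and one algorithm attains it while also adapting to drift, frequency and recency.

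Three questions remain. First, PNC solves a convex program in each round, and we do not know whether a closed-form update can attain the optimal rate. Second, the bound of Remark 2 requires tuning, since Theorem 3 covers only the worst-case dependence on $T$. Third, our lower bound is a worst case over a class of comparators. We do not claim that $\chi$ is the exact price of a switch for every family of states.

## References

- S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.
- A. Bansal and J. Liu. Online learning of quantum states under structure. arXiv:2608.05740, 2026.
- J. Bentley, D. Sleator, R. Tarjan, and V. Wei. A locally adaptive data compression scheme. *Communications of the ACM*, 1986.
- O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
- S. Bubeck, M. Cohen, J. Lee, Y. T. Lee, and A. Mądry. $k$-server via multiscale entropic regularization. *STOC*, 2018.
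- N. Buchbinder, S. Chen, J. Naor, and O. Shamir. Unified algorithms for online learning and competitive analysis. *COLT*, 2012.
- E. Carlen. Trace inequalities and quantum entropy: an introductory course. *Contemporary Mathematics* 529, 2010.
- N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). *NIPS*, 2012.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- X. Chen, E. Hazan, T. Li, Z. Lu, X. Wang, and R. Yang. Adaptive online learning of quantum states. arXiv:2206.00220, 2022.
- P. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 2023.
- W. Gong, T. Li, X. Wang, and Z. Zhang. Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv:2509.08911, 2025.
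- A. György and C. Szepesvári. Shifting regret, mirror descent, and matrices. *ICML*, 2016.
- M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. *NeurIPS*, 2020.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Communications in Mathematical Physics*, 2024.
- J. Iacono. Alternatives to splay trees with $O(\log n)$ worst-case access times. *SODA*, 2001.
- W. Koolen, D. Adamskiy, and M. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.
- S. Lu and L. Zhang. Adaptive and efficient algorithms for tracking the best expert. arXiv:1909.02187, 2019.
- J. Robinson and M. Herbster. Improved regret bounds for tracking experts with memory. *NeurIPS*, 2021.
- K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
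- M. Warmuth. When is there a free matrix lunch? *COLT*, 2007.
- M. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.
- K. Zheng, H. Luo, I. Diakonikolas, and L. Wang. Equipping experts/bandits with long-term memory. *NeurIPS*, 2019.

## Appendix A. Proof of Proposition 1

In each part we exhibit feasible chains for (3). Let $E$ attain (1), and recall that $1\le m\le d$ and $2^J=O(\log d)$.

**(a)** Let $q$ be the least $j\ge1$ with $\kappa_j\ge m$. Then $q\le J$ and $2^q\le2\log_2(2m)$. Set $V_t[j]=U_t$ for $j<q$ and $V_t[j]=E$ for $j\ge q$. These are cache chains. The first round costs at most $2^{J+1}m$, and the remaining rounds cost at most $2^qP$ in total.

**(b)** We use the integral formula of Frenkel (2023), in the form given by Hirche and Tomamichel (2024). For density matrices $\rho$ and $\sigma$,
$$\mathcal D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\operatorname{Tr}(\rho-\lambda\sigma)_+}{\lambda}+\frac{\operatorname{Tr}(\sigma-\lambda\rho)_+}{\lambda^2}\Big)\,d\lambda.$$
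Fix a piece $\rho$ and put $h_\rho(\lambda)=\operatorname{Tr}(\rho-\lambda\bar\rho)_+$. This function is nonincreasing and at most $1$. For $j\ge3$, let $\lambda_j=\kappa_j^{1/4}$. The intervals $[\sqrt{\lambda_j},\lambda_j]$ lie in $[1,\infty)$ and have disjoint interiors, and $d\lambda/\lambda$ gives the $j$-th one mass $2^{j-3}\log2$. Hence
$$\sum_{j\ge3}2^jh_\rho(\lambda_j)\le\frac8{\log2}\,\mathcal D(\rho\|\bar\rho)\le12\,\mathcal D(\rho\|\bar\rho).\tag{6}$$

The natural candidates $\lambda_j\bar\rho+(\rho-\lambda_j\bar\rho)_+$ need not be nested, because the positive part is not operator monotone. We work with a square root of $\rho$ instead.

**Lemma 1.** *For positive semidefinite $\rho$ and $B$, there are matrices $F,G$ with $F+G=\rho^{1/2}$, $FF^*\preceq B$ and $GG^*\preceq(\rho-B)_+$.*

For $j\ge3$, apply the lemma with $B=\lambda_j\bar\rho$ to obtain $F_j$ and $G_j$. Set $F_2=0$ and $G_2=\rho^{1/2}$. Let $p_j=\frac12+2^{1-j}$, so that $p_2=1$. Let $q$ be the least $j\ge3$ with $\kappa_j\ge8m$. Then $q\le J$ and $\kappa_{q-1}\le16m$. Define
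$$V^\rho[j]=\begin{cases}\rho,&j\le2,\\ \frac12\kappa_j\bar\rho+G_jG_j^*/p_j,&3\le j<q,\\ \kappa_{q-1}\bar\rho+4E,&j\ge q.\end{cases}$$

*Capacities.* For $3\le j<q$, the trace is at most $\kappa_j/2+2\le\kappa_j$. For $j\ge q$, it equals $\kappa_{q-1}+4m\le\min\{\kappa_q,20m\}$.

*Nesting.* For matrices $F,G$ and $a,b>0$, expanding $(bF-aG)(bF-aG)^*\succeq0$ gives
$$\frac{(F+G)(F+G)^*}{a+b}\preceq\frac{FF^*}a+\frac{GG^*}b.\tag{7}$$
Let $3\le j<q$. By (7), $(F_j-F_{j-1})(F_j-F_{j-1})^*\preceq4\lambda_j\bar\rho$. We have $G_{j-1}=G_j+(F_j-F_{j-1})$ and $p_{j-1}=p_j+2^{1-j}$. A second use of (7) yields
$$\frac{G_{j-1}G_{j-1}^*}{p_{j-1}}\preceq\frac{G_jG_j^*}{p_j}+2^{j+1}\lambda_j\bar\rho\preceq\frac{G_jG_j^*}{p_j}+\frac{\kappa_j}4\bar\rho,$$
where the last step uses $j+3\le\frac34\cdot2^j$. Since $\kappa_{j-1}/2\le\kappa_j/4$, we get $V^\rho[j-1]\preceq V^\rho[j]$.

It remains to check level $q$. If $q=3$, use $\rho\preceq E$. Otherwise, (7) gives $G_{q-1}G_{q-1}^*\preceq2\rho+2\lambda_{q-1}\bar\rho$, and so
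$$V^\rho[q-1]\preceq\big(\tfrac12\kappa_{q-1}+4\lambda_{q-1}\big)\bar\rho+4\rho\preceq V^\rho[q].$$

*Cost.* Use $V^{\rho_s}$ throughout piece $s$. The first round costs at most $20m\cdot2^{J+1}$. Levels $j\ge q$ never move afterwards. The switch from $\rho_{s-1}$ to $\rho_s$ costs at most
$$14+2\sum_{j\ge3}2^j\big(h_{\rho_{s-1}}(\lambda_j)+h_{\rho_s}(\lambda_j)\big).$$
Summing over $s$ and applying (6) gives $\mathcal C\le40\cdot2^Jm+14S+48S\chi$.

**(c)** The spaces $\operatorname{span}(u_s,\dots,u_{s-i+1})$, for $i=0,\dots,s$, form a chain that starts at $\{0\}$ and grows by at most one dimension per step. Let $\Pi_{s,k}$ project onto the largest of them with dimension at most $k$. Its rank is $\min\{k,r_s\}$, where $r_s=\dim\operatorname{span}(u_1,\dots,u_s)$. On piece $s$, use $\Pi_{s,1}=u_su_s^*$ at level $0$ and $\Pi_{s,\kappa_j}$ at level $j\ge1$. This is a cache chain.

Both $\Pi_{s,k}$ and $\Pi_{s-1,k}$ dominate $\Pi_{s-1,k-1}$, and each exceeds it in rank by at most one. Therefore $\|\Pi_{s,k}-\Pi_{s-1,k}\|_1\le2$. If $u_s$ lies outside the span of the earlier vectors, piece $s$ thus costs at most $2^{J+2}=O(\log d)$.

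Otherwise, the range of $\Pi_{s-1,k}$ contains $u_s$ for every $k\ge w_s$. Adding $u_s$ then changes neither this space nor the larger ones, so $\Pi_{s,k}=\Pi_{s-1,k}$. Only level $0$ and the levels with $\kappa_j<w_s$ can move, and their total cost is at most $2+4\log_2w_s$. ∎

## Appendix B. Proof of Theorem 1

We use three standard facts (see Carlen, 2010). For positive definite $A$ and $B$:

- if $A\preceq B$, then $\log A\preceq\log B$ (operator monotonicity);
- $\mathcal D(A\|B)\ge\operatorname{Tr}A-\operatorname{Tr}B$ (Klein's inequality);
- $\operatorname{Tr}\exp(\log A+\log B)\le\operatorname{Tr}(AB)$ (Golden–Thompson).

**Lemma 2.** *Let $\mathcal Y$ be a convex set of positive definite matrices of equal trace. Let $Y\in\mathcal Y$, and let $A$ be Hermitian with $\|A\|\le1/2$. Suppose $Y'$ minimizes $R\mapsto-\operatorname{Tr}(R\log(I-A))+\mathcal D(R\|Y)$ over $\mathcal Y$. Then every $R$ in the closure of $\mathcal Y$ satisfies*
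$$\operatorname{Tr}\big((Y-R)A\big)\le\operatorname{Tr}(RA^2)+\operatorname{Tr}\big(R(\log Y'-\log Y)\big).$$

Take $\mathcal Y$ to be the positive definite density matrices, with $Y=W_t$ and $A=\eta Z_t$. The minimizer is $\widetilde W_t$. Since $\widetilde W_t\preceq(1+1/T)W_{t+1}$, we have $\log\widetilde W_t\preceq\log W_{t+1}+I/T$. Summing the lemma over $t$ gives
$$\eta\,\mathrm{DR}\le\eta^2M_2+1+\sum_t\operatorname{Tr}\big(U_t(\log W_{t+1}-\log W_t)\big).\tag{8}$$

Let $B_t=\sum_{q<t}\widetilde W_q$ and $N_t=\log B_t-\log W_t$. Then $N_1=0$. By (2), $(\alpha/T)B_{t+1}\preceq W_{t+1}\preceq B_{t+1}$, so $0\preceq N_t\preceq2\log(T+1)I$ for all $t\le T+1$. Substitute $\log W_t=\log B_t-N_t$ in (8), which splits the sum into two.

For the first, $\log B_{t+1}-\log B_t\succeq0$ and $U_t\preceq E$, where $E$ attains (1). Hence
$$\sum_t\operatorname{Tr}\big(U_t(\log B_{t+1}-\log B_t)\big)\le\operatorname{Tr}\big(E(\log B_{T+1}-\log B_1)\big)\le m\log\big(d(T+1)\big).$$
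For the second, summation by parts and $\operatorname{Tr}(U_t-U_{t-1})_+=\frac12\|U_t-U_{t-1}\|_1$ give
$$\sum_t\operatorname{Tr}\big(U_t(N_t-N_{t+1})\big)\le\sum_{t=2}^T\operatorname{Tr}\big((U_t-U_{t-1})N_t\big)\le P\log(T+1).$$
Inserting both bounds in (8) proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Although the lifted matrices have large trace, the second-order term stays bounded.

**Lemma 3.** *We have $\max_i|c_i|\le15/13$. Moreover, for $V\in\mathcal K$ and Hermitian $Z$ with $\|Z\|\le1$,*
$$\operatorname{Tr}\big(Y(V)\widehat Z^2\big)\le2\operatorname{Tr}\big(V[0]Z^2\big)+2\gamma.$$

The next lemma prices a move of the comparator, whatever the state of the learner.

**Lemma 4.** *For all $X,V,V'\in\mathcal K$,*
$$\operatorname{Tr}\big((Y(V)-Y(V'))\log Y(X)\big)\le5\|V-V'\|_{\mathrm c}+\log(1/\gamma)\,\|V[0]-V'[0]\|_1.$$

Let $V_1,\dots,V_T$ attain (3), and write $R_t=Y(V_t)$ and $L_t=\log Y(X_t)$. By Lemma 3, $\|\eta\widehat Z_t\|\le1/2$. Apply Lemma 2 with $\mathcal Y=Y(\mathcal K)$, $A=\eta\widehat Z_t$ and $R=R_t$. Using (5) and Lemma 3, and summing over $t$, we obtain
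$$\eta\,\mathrm{DR}\le2\eta^2(M_2+\gamma T)+\sum_{t=1}^T\operatorname{Tr}\big(R_t(L_{t+1}-L_t)\big).\tag{9}$$

Set $R_0=R_{T+1}=Y(X_1)$. Rearranging gives
$$\sum_{t=1}^T\operatorname{Tr}\big(R_t(L_{t+1}-L_t)\big)=\sum_{t=1}^{T+1}\operatorname{Tr}\big((R_{t-1}-R_t)L_t\big)-\mathcal D\big(Y(X_1)\,\|\,Y(X_{T+1})\big).$$
The divergence is nonnegative because its arguments have equal trace. We bound the remaining sum by applying Lemma 4 along the closed path $X_1,V_1,\dots,V_T,X_1$.

Every level of $V_1$ has trace at least one, so $\|X_1\|_{\mathrm c}\le\|V_1\|_{\mathrm c}\le\mathcal C$. Also $\|V_T\|_{\mathrm c}\le\mathcal C$ by the triangle inequality. The closed path therefore has length at most
$$2\|X_1\|_{\mathrm c}+\mathcal C+\|V_T\|_{\mathrm c}\le4\,\mathcal C.$$
Its bottom level has trace-norm length at most $P+4$. Hence the sum in (9) is at most $20\,\mathcal C+(P+4)\log(1/\gamma)$. Dividing by $\eta$ finishes the proof. ∎

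## Appendix D. Proof of Theorem 3

Choose the integer $k\ge0$ with $\sqrt{\mathcal C}\le2^k<2\sqrt{\mathcal C}$. If $2^k/\sqrt T>1/4$, then $\mathrm{DR}\le2T\le16\sqrt{T\mathcal C}$.

Otherwise, copy $k$ exists and uses $\eta_k=2^k/\sqrt T$. By Theorem 2, its regret is at most
$$\sqrt T\,\big(4\cdot2^k+20\,\mathcal C\,2^{-k}\big)\le28\sqrt{T\mathcal C}.$$
For losses in $[-1,1]$, exponential weights with rate $\beta$ has regret at most $\log(1/\pi_k)/\beta+\beta T/2$ against copy $k$ (Cesa-Bianchi and Lugosi, 2006). Here $\beta=1/\sqrt T$, $\pi_k\ge2^{-k-1}$ and $k+1\le2^k<2\sqrt{\mathcal C}$. This term is thus at most $2\sqrt{T\mathcal C}$. Adding the two bounds gives the claim. ∎

## Appendix E. Proof of Theorem 4

**Lemma 5.** *Let $2\le m\le\min\{d,S\}$. There are diagonal matrices $H_1,\dots,H_B$ with diagonal entries $\pm1$, where $B\ge\frac14(m\log_2d+S\log_2m)$, with the following property. For each $x\in\{\pm1\}^B$, some sequence of rank-one coordinate projectors $\Pi_1,\dots,\Pi_B$ has at most $S$ pieces, has at most $m$ distinct values, and satisfies $\operatorname{Tr}(\Pi_lH_l)=x_l$ for all $l$.*

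Let $B'=\min\{B,T\}$. Form $B'$ consecutive blocks of $\tau=\lfloor T/B'\rfloor\ge T/(2B')$ rounds each. In block $l$, set $Z_t=\xi_tH_l$, where the $\xi_t$ are independent uniform signs. In leftover rounds, set $Z_t=0$ and keep the comparator fixed.

Every learner has expected loss zero. By Lemma 5, some admissible comparator has loss $-|\sum_{t\in\text{block }l}\xi_t|$ on every block $l$. Khintchine's inequality states that $\mathbb E|\xi_1+\dots+\xi_\tau|\ge\sqrt{\tau/2}$. The expected regret is therefore at least
$$B'\sqrt{\tau/2}\ge\tfrac12\sqrt{TB'}.$$
Some fixed choice of signs attains this value, and the bound on $B$ completes the proof. ∎

## Appendix F. Proof of Theorem 5

Every mistake triggers an update, and every update round has $\operatorname{Tr}((W_t-U_t)Z_t)\ge\varepsilon/3$. By the triangle inequality, restricting the comparator to the update rounds does not increase its cache cost. If there are $N$ updates, Theorem 2 applied to these rounds gives
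$$\frac{N\varepsilon}3\le4\eta N+\frac{20\,\mathcal C}\eta=\frac{N\varepsilon}6+\frac{480\,\mathcal C}\varepsilon.$$
Hence $N\le2880\,\mathcal C/\varepsilon^2$. Proposition 1(b) and Remark 1 give the stated forms.

For the lower bound, present $A_l=(I+H_l)/2$ for $l=1,\dots,B$, with $H_l$ from Lemma 5. Answer with the value $b_l\in\{0,1\}$ that is farther from the learner's prediction. By the lemma, these answers are exact for some admissible sequence of states. Each prediction is off by at least $1/2>\varepsilon$, so the learner makes $B$ mistakes. ∎

## Appendix G. Proofs of Lemmas

### G.1 Proof of Lemma 1

Let $N=(\rho-B)_+$ and $A=B+N$, so that $\rho\preceq A$. Write $A^\dagger$ for the pseudoinverse, and set
$$F=BA^\dagger\rho^{1/2},\qquad G=NA^\dagger\rho^{1/2}.$$
The range of $\rho$ lies in that of $A$, so $F+G=\rho^{1/2}$. Since $B\preceq A$, we have $\|(A^\dagger)^{1/2}B^{1/2}\|\le1$, and thus $B^{1/2}A^\dagger B^{1/2}\preceq I$. It follows that
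$$FF^*=BA^\dagger\rho A^\dagger B\preceq BA^\dagger B\preceq B.$$
The same argument gives $GG^*\preceq N$. ∎

### G.2 Proof of Lemma 2

Let $H=\log Y+\log(I-A)$, so that the objective is $\operatorname{Tr}(R(\log R-H))$. All matrices in $\mathcal Y$ have equal trace, so first-order optimality gives $\operatorname{Tr}\big((R-Y')(\log Y'-H)\big)\ge0$. By continuity, this holds on the closure of $\mathcal Y$. Klein's inequality and Golden–Thompson now give
$$\operatorname{Tr}\big(R(\log Y'-H)\big)\ge\mathcal D(Y'\|e^H)\ge\operatorname{Tr}Y'-\operatorname{Tr}\big(Y(I-A)\big)=\operatorname{Tr}(YA).$$
The left side equals $\operatorname{Tr}\big(R(\log Y'-\log Y)\big)-\operatorname{Tr}\big(R\log(I-A)\big)$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we have $-\log(I-A)\preceq A+A^2$. The claim follows. ∎

### G.3 Proof of Lemma 3

Recall that $Q_{kk}\ge14/15$ and $\sum_{i\ne k}Q_{ik}\le1/15$. Let $a=\max_i|c_i|$. At a maximizing index, (4) gives $\frac{14}{15}a\le1+\frac a{15}$, so $a\le15/13$.

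Let $b=\max_{i\ge1}|c_i|$. At a maximizing index, (4) gives $\frac{14}{15}b\le\frac{\gamma a}{16}+\frac b{15}$, so $b\le(15/13)^2\gamma/16\le\gamma/12$.

Fix $k\ge1$. We have $\sum_{i\ge1,\,i\ne k}Q_{ik}\le(k-1)\delta_k+\sum_{i>k}\delta_i\le k\delta_k$. Hence
$$\sum_{i\ne k}|c_i|Q_{ik}\le a\gamma\delta_k+bk\delta_k\le\tfrac54k\gamma\delta_k.$$
By (4), the term $|c_k|Q_{kk}$ obeys the same bound. Put $v_k=\sum_ic_i^2Q_{ik}$. Then
$$v_k\le a\cdot\tfrac52k\gamma\delta_k\le3k\gamma\delta_k\quad(k\ge1),\qquad v_0\le a^2\le2.$$

Let $\Lambda[k]$ be the layers of $V$. Using $\Lambda[0]=V[0]$ and $\operatorname{Tr}(\Lambda[k]Z^2)\le\kappa_k$, we obtain
$$\operatorname{Tr}\big(Y(V)\widehat Z^2\big)=\sum_kv_k\operatorname{Tr}\big(\Lambda[k]Z^2\big)\le2\operatorname{Tr}\big(V[0]Z^2\big)+3\gamma\sum_{k\ge1}\frac k{\kappa_k}.$$
The last sum is at most $\sum_{k\ge1}k4^{-k}=4/9$. ∎

### G.4 Proof of Lemma 4

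Let $Y[i]$ be the blocks of $Y(X)$. We compare each of them with $Y[1]$.

For $i\ge2$, rows $i$ and $1$ of $Q$ agree in every column $k>i$. In columns $k\le i$, the entries of both rows lie in $[\delta_i,1]$. For row $0$, every ratio $Q_{0k}/Q_{1k}$ lies in $[\gamma/16,16]$. Since the layers are positive semidefinite,
$$\delta_iY[1]\preceq Y[i]\preceq\delta_i^{-1}Y[1]\quad(i\ge2),\qquad\tfrac\gamma{16}Y[1]\preceq Y[0]\preceq16\,Y[1].$$
Operator monotonicity now gives $\|\log Y[i]-\log Y[1]\|\le\ell_i$, where
$$\ell_0=\log(16/\gamma),\qquad\ell_1=0,\qquad\ell_i=\log(1/\delta_i)=2^{i+1}\log2\quad(i\ge2).$$

Define $\Gamma_k=\sum_iQ_{ik}\big(\log Y[i]-\log Y[1]\big)$. The terms with $i\ne k$ have total norm at most
$$\frac\gamma{16}\log\frac{16}\gamma+\sum_{i\ge2}\delta_i\log\frac1{\delta_i}\le0.174+0.022<0.2,$$
where we used that $x\log(1/x)$ increases on $(0,1/e]$. Thus $\|\Gamma_k\|\le\ell_k+0.2$, and
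$$\|\Gamma_0-\Gamma_1\|\le5+\log(1/\gamma),\qquad\|\Gamma_j-\Gamma_{j+1}\|\le6\cdot2^j\log2+0.4\le5\cdot2^j\quad(j\ge1).\tag{10}$$

Let $\Delta_j=V[j]-V'[j]$, so that $\Delta_{-1}=\Delta_{J+1}=0$. The columns of $Q$ sum to one, so $\sum_iQ_{ik}\log Y[i]=\Gamma_k+\log Y[1]$. Therefore
$$\begin{aligned}\operatorname{Tr}\big((Y(V)-Y(V'))\log Y(X)\big)&=\sum_{k=0}^{J+1}\operatorname{Tr}\big((\Delta_k-\Delta_{k-1})(\Gamma_k+\log Y[1])\big)\\&=\sum_{j=0}^J\operatorname{Tr}\big(\Delta_j(\Gamma_j-\Gamma_{j+1})\big).\end{aligned}$$
The term $\log Y[1]$, whose norm can be of order $\log d$, has cancelled. Hölder's inequality and (10) complete the proof. ∎

### G.5 Proof of Lemma 5

Given integers $2\le N\le d$ and $g\ge1$, let $b=\lfloor\log_2N\rfloor\ge\frac12\log_2N$. Label the first $2^b$ coordinates by the elements of $\{\pm1\}^b$. For $l=1,\dots,b$, form the diagonal matrix whose entry is the $l$-th bit of the label, or $1$ on unlabelled coordinates. Repeat this list of $b$ matrices $g$ times.

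Any $b$ prescribed signs are matched by a single coordinate. Any $gb$ signs are therefore matched by a sequence with at most $g$ pieces and at most $\min\{g,N\}$ distinct values. Both $(N,g)=(d,m)$ and $(N,g)=(m,S)$ are admissible. The longer of the two lists has length at least
$$\tfrac12\max\{m\log_2d,\ S\log_2m\}\ge\tfrac14(m\log_2d+S\log_2m).\qquad∎$$
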